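# The Minimax Number of Constrained Source Tasks for Safe Policy Transfer with Successor Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** How many source tasks must an agent solve before it can act safely and near-optimally on every new task, without further training? We answer this question for constrained Markov decision processes whose rewards and utilities are known linear functions of $d$ features. Suppose that each source task may have $m$ constraints, and that targets may have any number of constraints but have Slater margin $\zeta$. For $\varepsilon\le\zeta/\mathrm{poly}(d)$, exact feasibility and loss at most $\varepsilon$ from every start state require on the order of $(\varepsilon\zeta)^{-q}$ source tasks in the worst case, and this many suffice. Here
$$q=\max\{d-1-m,\ (d-1)/2\}.$$
Each constraint in the source tasks thus lowers the exponent by one, until it has been halved. The upper bound is attained by one explicit list of tasks that works in every environment and, up to a logarithm, by uniformly random tasks. The lower bound holds for every transfer rule based on the source policies and their successor features, even if the sources are chosen adaptively. We also determine the exponent when only some of the features can be constrained.

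## I. Introduction

Successor features (SFs) allow a reinforcement learning agent to evaluate its old policies on a new task by taking inner products [2]. This is particularly useful when the new task has safety constraints, because the agent would otherwise have to learn about them by trial and error.

Feng, Zhang, Bi and Soh [1] brought SFs to Constrained Markov Decision Processes (CMDPs) [3]. In their framework both the sources and the target are CMDPs, and the dual variable of the target is estimated from mixtures of source policies. Their transfer bound concerns Lagrangian values and does not guarantee feasibility. Their estimator assumes that a feasible mixture exists, and they observe that strong transfer needs source policies that cover the optimal region. This leaves open which source tasks give such coverage, and how many are needed.

We determine this number. The answer turns on the fact that the *sources* are constrained. With $N$ unconstrained sources, the standard SF bound [2] gives loss of order $N^{-1/(d-1)}$ on unconstrained targets. Adding constraints enlarges the task space, so a bound based on the distance to the nearest task gets worse. The true rate gets better. With $m$ constraints per source the minimax loss is of order $N^{-1/q}/\zeta$ for large $N$, and $\lceil (d-1)/2\rceil$ constraints reduce the required number of tasks to its square root.

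The reason is geometric. An unconstrained optimum jumps across nearly flat parts of the set of achievable SFs unless its reward is tuned very precisely. A constraint holds the optimum inside such a part, and its threshold needs little precision.

The paper makes three contributions:

- An explicit list of source CMDPs, independent of the environment, from which a linear program gives an exactly feasible and near-optimal policy for every target with a sufficient margin. It tolerates errors in solving and evaluating the sources.
- A proof that, when all features can be constrained, uniformly random source CMDPs do as well up to a logarithm.
- A lower bound with the same exponent in both the accuracy and the margin, for all methods of selecting the sources and transferring from them.

## II. Preliminaries

Throughout, $d\ge2$, $|\cdot|$ is the Euclidean norm, and $B$ is the unit ball of $\mathbb R^d$. The letter $C$ denotes a number between $1$ and $d^{c}$, where $c$ is an absolute constant. Its value may change between occurrences.

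**Environments and successor features.** An environment is a finite Markov decision process without rewards. It has a discount factor $\gamma\in[1/2,1)$, features $\phi(s,a)\in B$, and a set of possible start states. The normalized SFs of a policy $\pi$ are
$$\psi^\pi(s)=(1-\gamma)\,\mathbb E_\pi\Big[\sum_{t\ge0}\gamma^t\phi(s_t,a_t)\ \Big|\ s_0=s\Big].$$
We define $\psi^\pi(s,a)$ by also fixing the first action. Let $K(s)$ be the set of vectors $\psi^\pi(s)$ over all randomized, history-dependent policies. It is a compact convex subset of $B$, and each of its points is attained by a stationary policy [3]. Our upper bounds use only compactness and convexity. They therefore also apply to continuous states and actions whenever $K(s)$ is compact.

**Constrained tasks.** A task is a triple $(w,A,\tau)$. The reward weight $w$ and the rows of $A$, which are the utility weights, have norm at most one. From a start state $s$, with $K=K(s)$, the task is the CMDP
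$$\mathrm{OPT}=\max\{w\cdot x:\ x\in K,\ Ax\ge\tau\}.$$
A policy is *feasible* if $A\psi^\pi(s)\ge\tau$, and its *loss* is $\mathrm{OPT}-w\cdot\psi^\pi(s)$. As in [1], the constraints concern expected returns.

An *$h$-solution* is a point $x\in K$ with $Ax\ge\tau-h\mathbf 1$ and $w\cdot x\ge\mathrm{OPT}-h$. If the task is infeasible, every point of $K$ counts as an $h$-solution.

## III. Source tasks for safe policy transfer

Fix integers $0\le m,\ell\le d$, and call the first $\ell$ features *safety features*. Source tasks come from the class $\mathcal T(m,\ell)$ of tasks with at most $m$ constraints, each involving only safety features. The case $\ell=d$ places no restriction on the utility weights. Targets may have any number of constraints, on any features, subject to the following condition.

**Assumption 1** (Slater margin $\zeta\in(0,1]$). Some $\bar x\in K(s)$ satisfies $A\bar x\ge\tau+\zeta\mathbf 1$.

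A *learner* knows everything about the environment except its transitions. It submits $N$ source tasks, possibly at random and adaptively. For each task and each start state, a solver returns an optimal stationary policy $\pi$, or any stationary policy if the task is infeasible. The solver also returns the exact table $\psi^\pi(\cdot,\cdot)$. The learner is then given a start state and a target task, and it outputs a policy of any kind.

Let $N^*(\varepsilon,\zeta)$ be the least $N$ for which some learner outputs a feasible policy of loss at most $\varepsilon$ with probability greater than $3/4$. This must hold for every environment, solver and start state, and for every target that satisfies Assumption 1. Put
$$q=d-1-\min\Big\{m,\ \frac{\ell}{2},\ \frac{d-1}{2}\Big\}.\tag{1}$$

**Theorem 1.** *For $0<\zeta\le1$ and $0<\varepsilon\le\zeta/C$,*
$$\Big(\frac1{C\varepsilon\zeta}\Big)^{q}\ \le\ N^*(\varepsilon,\zeta)\ \le\ \Big(\frac{C}{\varepsilon\zeta}\Big)^{q},$$
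*where the upper bound has an additional factor $\log(2/(\varepsilon\zeta))$ if $\ell=d-1$. The upper bound holds for all $\varepsilon\le1$ and is attained by a deterministic learner with a fixed list of tasks. The same bounds hold for environments with a single start state, if the source tasks must be chosen independently of the environment.*

The bounds do not depend on the number of states, actions or target constraints. The theorem follows from Propositions 1, 2 and 4 below. All proofs are in the Appendix.

### A. Safe transfer from a covering list

Set $L=8d^3$ and $C_0=9L^3$, and let $0<h\le1$. Call a list of tasks *$h$-covering* if the following holds for every nonempty compact convex $K\subseteq B$ and every choice of $h$-solutions $x_1,\dots,x_N$ of the tasks on $K$: each point of $K$ is within $C_0h$ of $\operatorname{conv}\{x_i\}$.

Given such a list, we transfer by optimizing over mixtures of source policies.

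**Algorithm 1: Transfer by mixing.**

*Input:* source policies $\pi_i$, estimates $\hat x_i$ of $\psi^{\pi_i}(s)$, a tolerance $h$, and a target $(w,A,\tau)$.

1. Find a probability vector $\mu$ that maximizes $\sum_i\mu_i\,w\cdot\hat x_i$ subject to $\sum_i\mu_iA\hat x_i\ge\tau+h\mathbf 1$.
2. Draw $i\sim\mu$ once, and follow $\pi_i$.

**Proposition 1.** *Suppose that the source list is $h$-covering, that each $\psi^{\pi_i}(s)$ is an $h$-solution of its task, and that $|\hat x_i-\psi^{\pi_i}(s)|\le h$. Put $\Delta=(C_0+2)h$. For every target with margin $\zeta\ge2\Delta$, Algorithm 1 returns a feasible policy of loss at most $3\Delta/\zeta$.*

*Moreover, let $g(\lambda)=\max_{x\in K(s)}\{w\cdot x+\lambda\cdot(Ax-\tau)\}$ be the dual function of the target. Every optimal multiplier $\hat\lambda$ of the linear program satisfies $g(\hat\lambda)\le\min_{\lambda\ge0}g(\lambda)+8\Delta/\zeta$.*

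Apart from the tightening by $h$, the dual of this linear program is the dual estimation problem of [1]. The second statement therefore gives that estimator a guarantee with respect to the dual problem over *all* policies.

### B. Choosing the source tasks

**Proposition 2.** *For every $h\in(0,1]$ there is an explicit $h$-covering list of at most $(C/h)^q$ tasks from $\mathcal T(m,\ell)$, with an additional factor $\log(2/h)$ if $\ell=d-1$. Each constraint in the list is a lower bound on a single safety feature.*

Here is the idea for $\ell=d$. We need a source solution near every cap of height $h$ in $K$. Suppose that a cap has $k$ long axes, of length at least $\delta$, and that its other axes have length at most about $\delta$.

We use $k$ constraints to fix the position of the solution along the long axes. Their thresholds only need to be correct to within $\delta$. Along the $d-1-k$ short tangent axes, the reward may tilt by $h/\delta$ without moving the solution far below the cap. The successful tasks therefore occupy volume about
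$$\delta^k(h/\delta)^{d-1-k}.$$
Whatever the shape of the cap, some choice of $k\le m$ and $\delta$ makes this at least $h^q$. Random sampling can also find sets of this volume.

**Proposition 3.** *Let $\ell=d$ and $h,\eta\in(0,1]$. Draw $N$ independent tasks with $m$ constraints. In each task, let $w$ and the rows of $A$ be uniform in $B$ and let $\tau$ be uniform in $[-1,1]^m$, all independently. If*
$$N\ge(C/h)^q\log\frac{2}{h\eta},$$
*then the list is $h$-covering with probability at least $1-\eta$.*

Infeasible draws count towards $N$. A successful list works for all environments and start states simultaneously.

### C. Optimality

**Proposition 4.** *Let $0<\zeta\le1$ and $N\ge\zeta^{-q}$. If both $\ell\ge d-1$ and $2m>d-1$, assume also that $N\ge\zeta^{-2q}$. For every learner that submits $N$ tasks from $\mathcal T(m,\ell)$, there are a deterministic environment, a solver, a start state and a target with margin $\zeta$ such that, with probability at least $1/4$, the output is infeasible or has loss at least*
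$$\frac{N^{-1/q}}{C\zeta}.$$
*The target has at most one constraint, and it has none if $\zeta=1$. If the sources are chosen independently of the environment, one start state suffices.*

The learner here may use generalized policy improvement, re-estimate its dual variable at every state, or use unlimited memory. None of these improves on the worst-case rate of Algorithm 1.

## IV. Related work

**Transfer with successor features.** Barreto et al. [2] bound the transfer loss by the distance to the nearest source reward. A net of the sphere then gives exponent $d-1$ for unconstrained targets. Nemecek and Parr [5] and Alegre et al. [4] choose unconstrained sources adaptively. The latter obtain optimal transfer for a given initial distribution, in a number of rounds that depends on the convex coverage set of the environment. Zero-shot methods draw many of their training rewards at random [6]. None of these works uses constrained sources.

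**Safety and transfer.** Our task model, the use of mixtures of source policies and the dual estimator come from [1]. Mixtures are standard in constrained reinforcement learning [9], and it is known that maximizing a Lagrangian need not give a feasible policy [8]. Budgeted reinforcement learning varies the threshold of a fixed cost [10]. Girstl et al. [7] use successor representations to adapt quickly to new costs. We know of no earlier minimax rate for the number of source CMDPs.

**Approximation of convex sets.** Dudley [11] and Bronshtein and Ivanov [12] showed that a convex body has an $h$-approximating polytope of size $O(h^{-(d-1)/2})$. Kamenev [13] explains that adaptive linear optimization and non-adaptive Euclidean projection both attain this order, whereas non-adaptive linear optimization does not. Adaptive methods attain it in vector optimization as well [14].

The two extreme values of (1), $d-1$ and $(d-1)/2$, are thus classical in other query models. The new content is that a fixed list of *linear programs* attains the better one, and the exact dependence on $m$ and $\ell$ in between. Combining weights with constraints is known in multicriteria optimization as the hybrid method [15]. Our analysis by the shapes of caps follows the tradition of cap coverings [16], [17].

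## V. Analysis of the rates

| Source tasks | Exponent $q$ |
|---|---|
| No constraints | $d-1$ |
| Thresholds on $m\le d-2$ fixed safety features | $d-1-m/2$ |
| $m\le(d-1)/2$ freely chosen constraints | $d-1-m$ |
| At least $(d-1)/2$ freely chosen constraints | $(d-1)/2$ |

**Do constrained sources help if the target has no constraint?** Yes. Propositions 1, 2 and 4 with $\zeta=1$ show that the exponent for unconstrained targets is also $q$.

**What if the application fixes the utilities?** This is the case $\ell=m$, shown in the second row. Varying the threshold of a fixed utility lowers the exponent by one half.

**Could one choose unconstrained sources adaptively instead?** For a single start state, adaptive selection does reach exponent $(d-1)/2$ in $\varepsilon$ [13]. By Proposition 4, it cannot do so for all start states at once. A constrained source can, because its optimal multiplier adjusts to each start state. Note that $N$ counts tasks rather than samples or computation. A constrained source is harder to solve than an unconstrained one, and its solution may depend on the start state.

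## VI. Conclusions and Future Work

The number of source tasks needed for safe zero-shot transfer has exponent (1), in both the accuracy and the Slater margin, when $\varepsilon\le\zeta/C$. A fixed list and a linear program attain this exponent. Constraints on the sources, which were introduced for safety, also reduce the number of sources needed.

We have not determined whether the logarithm for $\ell=d-1$ is necessary, or the sharp rate in all cases when $\varepsilon>\zeta/C$. It would also be useful to learn how much of the gain in tasks becomes a gain in environment interactions.

## Appendix: Proof of theoretical results

Since $q\ge d/4$, a factor $C^d$ can always be written as $C^q$ with a new $C$. We use the following standard volume estimates, valid for $1\le r\le d$ and $h\le1$:

- The unit sphere of $\mathbb R^r$ has an $h$-net of at most $C^dh^{-(r-1)}$ points.
- Every $h$-net of that sphere has at least $C^{-d}h^{-(r-1)}$ points.
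- A ball of radius $Ch$ contains at most $C^d$ points that are $h$-separated.

The standard basis vectors are denoted $\mathbf e_i$.

### A. Proof of Proposition 1

The SFs of a mixture $\mu$ are within $h$ of $\sum_i\mu_i\hat x_i$. So every feasible solution of the linear program gives a feasible policy.

Let $x^*$ be an optimal point of the target. Put $\theta=\Delta/\zeta$ and $y=(1-\theta)x^*+\theta\bar x$. Then $Ay\ge\tau+\Delta\mathbf 1$ and $w\cdot y\ge\mathrm{OPT}-2\theta$. By the covering property, some convex combination of the $\hat x_i$ is within $\Delta-h$ of $y$. This combination is feasible for the linear program and has value at least $\mathrm{OPT}-2\theta-\Delta+h$. The loss of the returned policy is therefore at most $2\theta+\Delta\le3\Delta/\zeta$.

The dual function of the linear program is
$$\hat g(\lambda)=\max_i\{w\cdot\hat x_i+\lambda\cdot(A\hat x_i-\tau-h\mathbf 1)\}.$$
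The covering property gives $g(\lambda)\le\hat g(\lambda)+\Delta(1+\|\lambda\|_1)$. Linear programming duality and the first paragraph give $\hat g(\hat\lambda)\le\mathrm{OPT}+h$. Using $\bar x$ for a lower bound, we get
$$-1+\zeta\|\hat\lambda\|_1\ \le\ g(\hat\lambda)\ \le\ \mathrm{OPT}+2\Delta+\Delta\|\hat\lambda\|_1 .$$
Since $2\Delta\le\zeta\le1$, this implies $\|\hat\lambda\|_1\le6/\zeta$, and hence $g(\hat\lambda)\le\mathrm{OPT}+8\Delta/\zeta$. Weak duality gives $\mathrm{OPT}\le\min g$. ∎

### B. Proof of Proposition 2

Fix a nonempty compact convex $K\subseteq B$ and a unit vector $u$. Define the depth and the cap by
$$D(x)=\max_{y\in K}u\cdot y-u\cdot x,\qquad \Gamma=\{x\in K:D(x)\le h\}.$$
By the separation theorem, a list is $h$-covering if, for every $K$ and $u$, it contains a task all of whose $h$-solutions have depth at most $C_0h$.

We first prove two lemmas. In both, $P$ is the orthogonal projection onto a subspace $Z\subseteq\mathbb R^d$.

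**Lemma 1** (Shape of a cap). *There are $k\le m$, $\delta\in[\sqrt h,1]$, $z\in P\Gamma$ and a $k$-dimensional subspace $V\subseteq Z$ such that:*

*(a) $z+v\in P\Gamma$ for all $v\in V$ with $|v|\le\delta$;*

*(b) $\operatorname{dist}(Px-z,V)\le d\delta$ for all $x\in\Gamma$;*

*(c) $\delta=\sqrt h$ or $k=m$.*

*For every integer $n\ge k$, property (c) implies*
$$\delta^k(h/\delta)^{n-k}\ge h^{\,n-\min\{m,n/2\}}.\tag{2}$$

*Proof.* Apply John's theorem [18] in the affine hull of $P\Gamma$. It gives a centered, possibly degenerate, ellipsoid $E$ with
$$z+E\subseteq P\Gamma\subseteq z+dE.$$
Let $1\ge a_1\ge a_2\ge\cdots$ be its semi-axes, extended by zeros. Suppose that exactly $r$ of them exceed $\sqrt h$. If $r\le m$, take $k=r$ and $\delta=\sqrt h$. Otherwise take $k=m$ and $\delta=a_{m+1}$.

Let $V$ be the span of the first $k$ axes. These semi-axes are at least $\delta$ and the others are at most $\delta$, which proves (a)–(c).

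The left side of (2) equals $h^{n/2}$ at $\delta=\sqrt h$. If $k=m$, it is monotone in $\delta$ and equals $h^{n-m}$ at $\delta=1$. This proves (2). ∎

**Lemma 2** (Holding a solution near a cap). *Take $k,\delta,z,V$ from Lemma 1. Let $(w,A,\tau)$ be a task with $k$ constraints whose rows lie in $Z$. Suppose that:*

*(i) $|Av|\ge|v|/L$ for all $v\in V$;*

*(ii) $|\tau-Az|\le\delta/L$;*

*(iii) $w=\rho u-A^{\top}\lambda+f+f'$, where $\rho,\lambda_1,\dots,\lambda_k\in[1/L,L]$, $f\in Z$, $|f|\le h/(6L^4\delta)$ and $|f'|\le h$.*

*Then the task is feasible, and all its $h$-solutions have depth at most $9L^3h$.*

*Proof.* By (i) and (ii), some $v\in V$ with $|v|\le\delta$ satisfies $A(z+v)=\tau$. By (a), there is $y\in\Gamma$ with $Py=z+v$. Then $Ay=APy=\tau$, so the task is feasible.

Let $x$ be an $h$-solution, and put $t=D(x)$ and $r=\|A(x-y)\|_1$. From $w\cdot(y-x)\le h$, $|x-y|\le2$ and (iii),
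$$\rho\,u\cdot(y-x)+\lambda\cdot A(x-y)\le3h+|f|\,|P(x-y)|.$$
The first term on the left is at least $t/L-Lh$. Every entry of $A(x-y)$ is at least $-h$, so the second term is at least $r/L-2dLh$. Hence
$$\frac{t+r}{L}\le4L^2h+|f|\,|P(x-y)|.\tag{3}$$

We next bound $|P(x-y)|$. Choose $x^\circ\in K$ of depth zero. Both $x^\circ$ and $x^\circ+\frac{h}{h+t}(x-x^\circ)$ lie in $\Gamma$. So (b) gives $\operatorname{dist}(P(x-x^\circ),V)\le2d\delta(1+t/h)$. Applying (b) to $x^\circ$ once more, and using $Py\in z+V$, we can write
$$P(x-y)=v_1+v_2,\qquad v_1\in V,\qquad |v_2|\le3d\delta(1+t/h).$$
By (i), $|v_1|\le L|Av_1|\le L(r+\sqrt d\,|v_2|)$. Therefore
$$|P(x-y)|\le Lr+L^2|v_2|\le Lr+3L^3\delta(1+t/h).$$

Since $h\le\delta$, the last term of (3) is at most $(r+h+t)/(2L)$. Rearranging (3) gives $t+r\le(8L^3+1)h$. ∎

We now construct the list. Put $n=\min\{\ell,d-1\}$.

*Step 1: charts.* A chart consists of a set $J$ of $n$ safety coordinates and a vector $\beta\in B$ supported outside $J$. We choose a family of charts such that every unit vector $u$ can be written, for one of them, as
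$$\rho u=\alpha+\beta+e,\tag{4}$$
where $1\le\rho\le2\sqrt d$, $\alpha$ is supported on $J$, $\|\alpha\|_\infty\le2$ and $|e|\le h$.

If $\ell=d$, take the $2d$ charts $J=[d]\setminus\{j\}$, $\beta=\pm\mathbf e_j$. Then (4) holds with $\rho=1/\|u\|_\infty$ and $e=0$.

If $\ell<d$, take $J=[\ell]$. Let $\beta$ range over $0$ and over $h$-nets of the spheres of radii $2^{-i}\in[h,1]$ in the other $d-\ell$ coordinates. Let $u'$ be the part of $u$ in those coordinates. If $|u'|<h$, use $\rho=1$ and $\beta=0$. Otherwise choose $\rho\in[1,2)$ so that $\rho|u'|$ is one of the radii, and let $\beta$ be the net point nearest to $\rho u'$.

For $\ell\le d-2$, the bounds on the sizes of the nets form a geometric series. For $\ell=d-1$, each net has two points. In all cases there are at most $C^dh^{-(d-1-n)}$ charts, with an additional factor $\log(2/h)$ if $\ell=d-1$.

*Step 2: a set that meets all large boxes.* For $\nu\in(0,1]$, there is a set $\Xi\subset[-3,3]^n$ of at most $C^d/\nu$ points that meets every axis-parallel box of volume at least $\nu$ in this cube [19].

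We recall the argument on the unit cube. Let $p_1,\dots,p_n$ be the first $n$ primes. A box with sides $s_i$ contains a product of $p_i$-adic intervals of lengths $p_i^{-j_i}\ge s_i/(2p_i)$. By the Chinese remainder theorem, this product contains one of the first $\prod_ip_i^{j_i}$ points of the Halton sequence. Finally, $\prod_i2p_i\le C^d$.

We use
$$\nu=(3L^4)^{-n}h^{\,n-\min\{m,n/2\}}.$$
If $n=0$, then $\Xi$ is a single point.

*Step 3: the list.* For each chart $(J,\beta)$, each $I\subseteq J$ with $|I|\le m$, and each $\xi\in\Xi$ with coordinates indexed by $J$, include the task
$$w=\frac1{4\sqrt d}\Big(\beta-3\sum_{i\in I}\mathbf e_i+\sum_{i\in J\setminus I}\xi_i\mathbf e_i\Big),\qquad x_i\ge\xi_i\quad(i\in I).$$
These tasks lie in $\mathcal T(m,\ell)$. Apart from the logarithm for $\ell=d-1$, their number is at most
$$C^d\,h^{-(d-1-n)}\,h^{-(n-\min\{m,n/2\})}=C^dh^{-q}.$$

*Step 4: verification.* Given $K$ and $u$, choose a chart that satisfies (4). Apply Lemma 1 with $Z=\operatorname{span}\{\mathbf e_i:i\in J\}$.

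We choose $I$ by the maximum-volume principle [20]. Let $Q$ be an $n\times k$ matrix whose columns form a basis of $V$, and choose $k$ rows $I$ that maximize $|\det Q_I|$. By Cramer's rule, all entries of $QQ_I^{-1}$ have absolute value at most one. Every $v\in V$ equals $QQ_I^{-1}v_I$, so $|v|\le d|v_I|$. This proves (i).

Consider the box
$$|\xi_i-z_i|\le\frac{\delta}{L\sqrt d}\quad(i\in I),\qquad|\xi_i-\alpha_i|\le\frac{h}{6L^4\delta}\quad(i\in J\setminus I).$$
It lies in $[-3,3]^n$, and by (2) its volume is at least $\nu$. So it contains some $\xi\in\Xi$, and the corresponding task satisfies (ii). By (4),
$$4\sqrt d\,w=\rho u-\sum_{i\in I}(3+\alpha_i)\mathbf e_i+\sum_{i\in J\setminus I}(\xi_i-\alpha_i)\mathbf e_i-e.$$
Since $1\le3+\alpha_i\le5$, dividing by $4\sqrt d$ gives (iii). Lemma 2 completes the proof. ∎

### C. Proof of Proposition 3

We use Lemmas 1 and 2 with $Z=\mathbb R^d$. In this case $k\le d-1$, because a cap of height $h$ contains no $d$-dimensional ball of radius $\sqrt h$.

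Call a tuple $\omega=(u,z,V,\delta)$ *admissible* if $|u|=1$, $z\in B$, $k=\dim V\le\min\{m,d-1\}$, $\delta\in[\sqrt h,1]$, and (c) holds. For a task, write $A',\tau'$ for its first $k$ constraints and $A_i$ for the $i$th row of $A$. Let $G(\omega)$ be the set of tasks with the following properties:

1. $\tau_i\le-|A_i|$ for all $i>k$, so these constraints hold throughout $B$.
2. $|A'v|\ge2|v|/L$ for all $v\in V$.
3. $|\tau'-A'z|\le\delta/(2L)$.
4. $w=\rho u-A'^{\top}\lambda+f$, with $\rho,\lambda_i\in[\frac1{4d},\frac1{2d}]$ and $|f|\le h/(12L^4\delta)$.

*The probability of $G(\omega)$.* Each of the last $m-k$ constraints satisfies property 1 independently, with probability $(1-\mathbb E|A_i|)/2=1/(2d+2)$.

For a unit vector $e$ and $\sigma>0$,
$$\Pr(|e\cdot A_i|\le\sigma)\le\frac{2\sigma\operatorname{vol}(B^{d-1})}{\operatorname{vol}(B^d)}\le d\sigma.$$
The last step holds because $B^d$ contains a double cone over $B^{d-1}$. Take $\sigma=1/(4d^2)$. Conditioning on the other rows and taking a union bound, we find that with probability at least $1/2$ both of the following hold for every $i\le k$:

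- The projection of $A_i$ onto $V$ is at distance at least $\sigma$ from the span of the projections of the other rows of $A'$.
- $A_i$ is at distance at least $\sigma$ from the span of $u$ and the other rows of $A'$.

Fix such rows. The first condition shows that the inverse of $A'|_V$ has columns of norm at most $1/\sigma$. Its operator norm is then at most $\sqrt d/\sigma\le L/2$, which is property 2. Since $A'z\in[-1,1]^k$, property 3 has conditional probability at least $C^{-d}\delta^k$.

By the second condition, the vectors $\rho u-A'^{\top}\lambda$ in property 4 fill a parallelotope of $(k+1)$-dimensional volume at least $(\sigma/(4d))^{k+1}$. This parallelotope lies in $B/2$. Adding the allowed vectors $f$ that are orthogonal to it shows that property 4 has conditional probability at least $C^{-d}(h/\delta)^{d-1-k}$.

Multiplying these bounds and using (2) with $n=d-1$ gives
$$\Pr G(\omega)\ge C^{-d}h^q.$$

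*Uniformity over $K$ and $u$.* Represent $V$ by its orthogonal projection matrix. For each $k$, the admissible tuples then lie in $[-1,1]^{(d+1)^2}$. Partition this cube into cells of side about $h/C$, and choose one admissible tuple from each cell that contains any. This gives at most $(C/h)^{(d+1)^2}$ representatives. For the stated $N$, a union bound shows that, with probability at least $1-\eta$, the list meets $G(\omega')$ for every representative $\omega'$.

Assume this event. Let $K$ and $u$ be arbitrary, let $\omega$ be their tuple from Lemma 1, and let $\omega'$ be its representative. Properties 2–4 are the hypotheses (i)–(iii) with a factor of two to spare. The spare amounts are $1/L$, $\delta/(2L)$ and $h/(12L^4\delta)$, and each is at least $h/(12L^4)$.

So if the $C$ in the cell size is a sufficiently large power of $d$, every task in $G(\omega')$ satisfies (i)–(iii) for $\omega$ once its vacuous constraints are removed. Lemma 2 completes the proof. ∎

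### D. Proof of Proposition 4

We build many small environments, called gadgets, each of which hides one useful outcome. We then show that a source task can reveal only a fraction $C^dh^q$ of them.

*Step 1: the point sets.* Let $n=\min\{\ell,d-1\}$. Put $k=0$ if $2m\le n$, and $k=n$ otherwise. Write $\mathbb R^d=\mathbb R^k\times\mathbb R^{d-k}$. Let $M\ge2$ be an integer, to be chosen in Step 3, and put
$$h=M^{-2},\qquad T=\{0,1/M,\dots,1\}^k.$$
Let $U$ be a maximal $h$-separated subset of the unit sphere of $\mathbb R^{d-k}$. Then
$$|T|\ge h^{-k/2},\qquad|U|\ge C^{-d}h^{-(d-k-1)}.$$

For $\beta\in U$, let $F_\beta$ consist of $0$, an orthonormal basis of $\beta^\perp\subset\mathbb R^{d-k}$, and the negatives of these basis vectors. Let $Y_\beta$ be the set of all points
$$v_{t,\beta}=\big(t,\ (h-|t|^2)\beta\big),\qquad p_{t,\beta,f}=\big(t,\ f-|t|^2\beta\big)\qquad(t\in T,\ f\in F_\beta).$$

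There is one gadget for each $(t,\beta)\in T\times U$. Its hidden point is $v=v_{t,\beta}$. Its point set is $Y=Y_\beta\cup\{\bar y\}$, where $\bar y$ is defined as follows.

- If $k\le d-2$, let $\bar y=p_{t,\beta,f}$ for some nonzero $f\in F_\beta$. Then $Y=Y_\beta$.
- If $k=d-1$, choose $t'\in T$ with $|t'-t|=1/M$, and let $\bar y=v+M(v_{t',\beta}-v)$.

Put $u=(2t,\beta)$ and $D(y)=u\cdot(v-y)$. For all $t''\in T$, a direct calculation gives
$$D(v_{t'',\beta})=|t''-t|^2,\qquad D(p_{t'',\beta,f})=|t''-t|^2+h.$$
Consequently,
$$D\ge h\text{ on }Y\setminus\{v\},\qquad|\bar y-v|\ge1,\qquad D(\bar y)=\begin{cases}h,&k\le d-2,\\ \sqrt h,&k=d-1.\end{cases}\tag{5}$$
All these points have norm at most $C$. Fix $\kappa=1/C$ such that $\kappa Y\subseteq B/4$ for every gadget.

*Step 2: the environments.* A gadget has a start state, two gates $g_0$ and $g_1$, and one absorbing state for each $y\in Y$. It also has a hidden bit $\sigma$.

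- At the start state, action $a\in\{0,1\}$ leads to $g_{a\oplus\sigma}$.
- At $g_1$, the agent chooses any absorbing state.
- At $g_0$, it chooses any absorbing state except $v$.

The absorbing state $y$ has feature vector $\kappa y/\gamma^2\in B$, and all other features are zero. The SFs of a policy at the start state are $\kappa$ times its expected absorbing point. Hence $K=\kappa\operatorname{conv}Y$, for either value of $\sigma$.

Say that a task *needs* the gadget if it is feasible there and has no optimal point in $\kappa\operatorname{conv}(Y\setminus\{v\})$.

If a task does not need the gadget, the solver takes action $0$ at the start state and uses the same distribution on $Y\setminus\{v\}$ at both gates. This distribution is chosen independently of $\sigma$, and it is optimal if the task is feasible. In this case the returned policy and its whole SF table on the gadget are independent of $\sigma$. If a task needs the gadget, the solver returns any fixed optimal stationary policy.

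*Step 3: a task needs few gadgets.* Fix a task in $\mathcal T(m,\ell)$. Dividing its thresholds by $\kappa$ lets us work with the unscaled sets. Let $W\subseteq\mathbb R^{d-k}$ be the span of the second components of $w$ and of the rows of $A$.

**Claim 1.** *If $\operatorname{dist}(\beta,W)\ge\sqrt d\,h$, the task does not need any gadget $(t,\beta)$.*

Let $\beta'$ be the projection of $\beta$ onto $W^\perp$, and put $f=h(\beta-\beta'/|\beta'|^2)$. Then $f\perp\beta$ and $|f|\le h/|\beta'|\le1/\sqrt d$, so $f\in\operatorname{conv}F_\beta$. The point $(t,f-|t|^2\beta)$ therefore lies in $\operatorname{conv}(Y\setminus\{v\})$.

This point differs from $v$ by $(0,h\beta'/|\beta'|^2)$, which is orthogonal to $w$ and to every row of $A$. It can thus replace $v$ in any optimal convex combination. This proves Claim 1.

**Claim 2.** *For each $\beta$, the task needs at most $d+1$ of the gadgets $(t,\beta)$.*

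Every gadget satisfies
$$\operatorname{conv}Y=\operatorname{conv}Y_\beta\ \cup\ \operatorname{conv}(Y\setminus\{v\}).\tag{6}$$
This is trivial if $Y=Y_\beta$. Otherwise $v_{t',\beta}$ lies on the segment from $v$ to $\bar y$. In any convex combination, we can then move weight from $v$ and $\bar y$ to $v_{t',\beta}$ until one of the two weights vanishes.

If the task is infeasible on $\operatorname{conv}Y_\beta$, then by (6) it needs none of these gadgets. Otherwise, by Carathéodory's theorem, fix an optimal point $y^*$ on $\operatorname{conv}Y_\beta$ that is a convex combination of at most $d+1$ points of $Y_\beta$.

Suppose that the task needs $(t,\beta)$. By (6), its optimum on that gadget is attained in $\operatorname{conv}Y_\beta$, so $y^*$ is optimal there too. Hence $v_{t,\beta}$ is one of the $d+1$ points. This proves Claim 2.

Now suppose that $\dim W\le j$, where $1\le j\le d-k$. Every $\beta$ not excluded by Claim 1 is within $2\sqrt d\,h$ of the unit sphere of a fixed $j$-dimensional subspace containing $W$. By the volume estimates, $U$ contains at most $C^dh^{-(j-1)}$ such points. They form a fraction at most $C^dh^{d-k-j}$ of $U$. There are two cases.

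- If $2m\le n$, then $k=0$ and we can take $j=m+1$. The fraction of gadgets needed is at most $C^dh^{d-1-m}=C^dh^q$.
- If $2m>n$, then $k=n$ and we can take $j=1$. Indeed, either the rows of $A$ have zero second components, or $d-k=1$. Together with Claim 2, this bounds the fraction by $C^dh^{d-k-1}(d+1)h^{k/2}\le C^dh^q$.

Choose the least $M\ge2$ for which this bound is at most $1/(2N)$. Then
$$N^{-1/q}/C\le h\le N^{-1/q}.\tag{7}$$

*Step 4: the learner misses a hidden point.* Let the environment be the disjoint union of all gadgets, with independent uniform hidden bits. The solver acts on each gadget as in Step 2. Choose the test gadget uniformly and independently.

The $N$ submitted tasks together need at most half of the gadgets. So with probability at least $1/2$, none of them needs the test gadget. On this event, fix the learner's random choices and flip the bit of the test gadget. By induction over the rounds, all submitted tasks and all answers stay the same. The event and the output policy are therefore unchanged. (The target, defined in Step 5, does not depend on the bit.)

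For at least one value of the bit, the first action of the output policy leads to $g_1$ with probability at most $1/2$. Thus, with probability at least $1/4$, the learner outputs a policy that reaches $v$ with probability at most $1/2$. By averaging, the same holds for some fixed bits and test gadget. By (5), the expected absorbing point $y$ of such a policy satisfies
$$D(y)\ge h/2.\tag{8}$$

If the sources are chosen independently of the environment, the same argument applies with the test gadget as the entire environment.

*Step 5: the target.* Put $R=3+2\sqrt d$ and $b=R\zeta/\kappa$, so that $b\ge\zeta$.

Suppose first that $b>1$, which includes the case $\zeta=1$. Use the unconstrained target with reward $u/R$. By (8), the loss is at least
$$\frac{\kappa h}{2R}\ge\frac{\kappa^2h}{2R^2\zeta}.$$

Now suppose that $b\le1$. Let $e=(\bar y-v)/|\bar y-v|$. Use the reward $-e$ and the single constraint
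$$R^{-1}(2be+u)\cdot(x-\kappa v)\ge0,$$
whose weight has norm at most one.

The case $k=d-1$ occurs exactly when $\ell\ge d-1$ and $2m>d-1$. So (5), (7) and the assumptions on $N$ give $D(\bar y)\le\zeta\le b$. The slack of the constraint at $x=\kappa\bar y$ is therefore at least $\kappa(2b-b)/R=\zeta$, and Assumption 1 holds.

The point $\kappa v$ is feasible. If the learner's point $\kappa y$ is also feasible, then (8) gives
$$2b\,e\cdot(y-v)\ge D(y)\ge h/2.$$
Its loss is then at least
$$\kappa\,e\cdot(y-v)\ge\frac{\kappa h}{4b}=\frac{\kappa^2h}{4R\zeta}.$$

In both cases, (7) gives the stated bound. ∎

### E. Proof of Theorem 1

For the upper bound, take $h=\varepsilon\zeta/(3(C_0+2))$. Then $3\Delta/\zeta=\varepsilon$, and $2\Delta\le\zeta$ because $\varepsilon\le1$. Submit the list from Proposition 2 and run Algorithm 1. By Proposition 1, the output is feasible and has loss at most $\varepsilon$.

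For the lower bound, let $C_1$ be the constant in Proposition 4, and suppose that $\varepsilon\le\zeta/(8C_1)$. Put $N=\lfloor(2C_1\varepsilon\zeta)^{-q}\rfloor$. Since $q\ge1/2$,
$$(2C_1\varepsilon\zeta)^{-q}\ge4^q\zeta^{-2q}\ge2\zeta^{-2q},$$
and so $N\ge\zeta^{-2q}$.

By Proposition 4, every learner that uses at most $N$ tasks fails on some instance. With probability at least $1/4$, its output there is infeasible or has loss at least $2\varepsilon$. Hence $N^*(\varepsilon,\zeta)\ge N+1>(2C_1\varepsilon\zeta)^{-q}$. The statement for a single start state follows from the last sentence of Proposition 4. ∎
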